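\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\begin{frontmatter}

\title{Parametric Complexity of Bottleneck Assignment Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interval sensitivity analysis certifies that a bottleneck assignment survives small simultaneous perturbations of its weights. We ask how often the optimum must change as the perturbation grows. If the $m$ edge weights are affine functions of $d$ parameters, some list of $\cO(m^{d+1})$ assignments contains an optimum for every parameter value. We prove that the exponent $d+1$ cannot be lowered, for any fixed $d$, even on graphs of maximum degree three. In particular, along a single line both the optimal assignment and the bottleneck edge can be forced to change $m^{2-o(1)}$ times. For $n\times n$ matrices we obtain $\Omega(n^3)$ changes. We also give a randomised algorithm which computes the optimal value as a function of the parameters. For every $d\geq2$ its running time matches the lower bound up to an arbitrarily small power of $m$.
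\end{abstract}

\end{frontmatter}

\section{Introduction}

The bottleneck assignment problem (BAP) asks for a matching of agents to tasks whose heaviest edge is as light as possible. When the weights are completion times, its solution is the fastest way for a team working in parallel to finish. The weights seldom stay fixed. They may drift with time, or respond together to a few external quantities such as traffic or wind.

\cite{michael2022} analyse simultaneous changes by attaching an interval to every edge. While all weights remain in their intervals, the optimal assignment is preserved, or in a second variant the bottleneck edge. The decision maker then need not solve the problem again until some weight leaves its interval. This is a local guarantee, and it leaves open how many solutions will be needed over the whole range of a perturbation.

Consider $m$ weights, each changing at its own constant rate. Their order changes at most $\binom m2$ times, so it is enough to solve the problem again whenever two weights cross. One might expect most crossings to be irrelevant, since the objective depends on a single edge. For bottleneck spanning trees and undirected bottleneck paths this is true, and only $\cO(m^{4/3})$ crossings matter \citep{dey1998,eppstein2021}. We show that no such saving in the exponent is possible for assignments. For every fixed $d\geq 1$ and $\varepsilon>0$ we prove the following.
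\begin{itemize}
\item With $d$ parameters, a graph of maximum degree three can require $\Omega(m^{d+1-\varepsilon})$ different optimal assignments, and its optimal value can have as many affine pieces (Theorem~\ref{thm:main}). Both numbers are always $\cO(m^{d+1})$.
\item With one parameter, keeping the assignment optimal on such a graph with $n$ agents can require $\Omega(n^{3-\varepsilon})$ individual changes of task (Corollary~\ref{cor:recourse}). Reassigning every agent at every crossing takes $\cO(n^3)$.
\item For $d\geq2$, all pieces of the optimal value can be computed in $\cO(m^{d+1+\varepsilon})$ time (Theorem~\ref{thm:algorithm}).
\end{itemize}

\subsection{Literature Review}

Local sensitivity of the BAP is measured by the stability radius \citep{sotskov1995} and, more finely, by the interval arrays of \cite{michael2022}. \cite{wood2023} use the latter to certify assignments from estimated path lengths. Global questions belong to parametric optimisation, surveyed for sum objectives by \cite{nemesch2025}. For those objectives, one parameter already yields superpolynomially many shortest paths \citep{carstensen1983}, and hence as many linear assignments. That construction relies on adding weights and does not apply to a bottleneck objective.

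\cite{katoh2001} study the trajectory of the bottleneck edge of a parametric spanning tree. For bottleneck paths in undirected graphs, the number of breakpoints is $\cO(mn^{1/3})$ by \cite{dey1998}, and can be $\Omega(m\alpha(n))$ by \cite{eppstein1998}, where $\alpha$ is the inverse Ackermann function. \cite{eppstein2021} records these bounds and asks whether the lower one can be improved. That lower bound carries over to the BAP, as does the bound of \cite{toth2001} for the $k$-th lowest of a set of lines. Neither exceeds $m^{1+o(1)}$, and we know of no stronger published bound for the BAP. Our instances come from directed acyclic graphs, so they also determine the exponent in the directed version of Eppstein's question.

With one parameter, the optimal value traces a monotone path in an arrangement of $m$ lines. Sharir constructed such paths with $\Omega(m^{3/2})$ turns \citep[see][]{edelsbrunner1989}, and \cite{balogh2004} reached $m^{2-o(1)}$. \cite{zanotti2025} extended this to piecewise affine functions of $d$ variables, with upper bound $\cO(m^{d+1})$ and lower bound $m^{d+1-o(1)}$. These results count distinct affine functions, whereas we must count edges. The direct way to turn a monotone path into an optimisation problem spends a new edge on each visit to a line, and so gives no superlinear bound.

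Our main contribution is a recursive network in which the same edges serve many visits. We take from Sharir and from \cite{balogh2004} the idea of nesting copies of a configuration at separated scales so that they share few lines, and from the latter the counting of lines by expansions in a large base. The passage to several parameters adapts the product construction of \cite{zanotti2025}. Our algorithm combines geometric cuttings with the algebraic matching test of \cite{edmonds1967} and \cite{lovasz1979}. Shrinking a subproblem to its undecided edges is a familiar device, used in different forms by \cite{fernandez1996} and \cite{harvey2009}.

\subsection{Organisation of Paper}

Section~\ref{sec:prelim} states the two problems and gives the upper bounds. Section~\ref{sec:single} contains the main construction, for one parameter. Section~\ref{sec:multi} derives lower bounds for any number of parameters and any edge density. The algorithm is given in Section~\ref{sec:complexity}, and Section~\ref{sec:conclusion} lists the gaps that remain.

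\section{Preliminaries and Problem Formulation}\label{sec:prelim}

Consider a bipartite graph with agents $\cV_1$, tasks $\cV_2$ and edges $\cE$. Write $n=|\cV_1|\geq|\cV_2|\geq 1$ and $m=|\cE|$. An \emph{assignment} is a set $\Pi\subseteq\cE$ which meets each task exactly once and each agent at most once. We assume that an assignment exists and that no agent is isolated. The number of parameters $d$ is fixed, and implied constants may depend on $d$ and $\varepsilon$.

\begin{definition}[Parametric Family]
A \emph{$d$-parameter family} of weights has the form $W(x)=W_0+x_1P_1+\dots+x_dP_d$, for $x\in\R^d$. Writing $w_e(x)$ for the weight of edge $e$, its \emph{optimal value} is
\[
\beta(x):=\min_{\Pi}\ \max_{e\in\Pi}\ w_e(x).
\]
\end{definition}

\begin{definition}[Parametric Complexity]
Let $\nu_A(W)$ be the smallest size of a set of assignments which contains an optimal assignment for every $x\in\R^d$. Let $\nu_E(W)$ be the smallest number of convex sets which cover $\R^d$ and on each of which $\beta$ is affine.
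\end{definition}

\begin{remark}
These quantities correspond to the two sensitivity problems of \cite{michael2022}. The parameters $x$ for which every $w_e(x)$ lies in a prescribed interval form a convex set. If the intervals preserve an assignment, that assignment is optimal on this set. If they preserve a bottleneck edge $e$, then $\beta=w_e$ on it. Covering the family therefore takes at least $\nu_A(W)$ interval arrays of the first kind, or $\nu_E(W)$ of the second, however the arrays are chosen.
\end{remark}

\begin{problem}\label{prob:size}
Determine how large $\nu_A(W)$ and $\nu_E(W)$ can be on a graph with $m$ edges.
\end{problem}

\begin{problem}\label{prob:compute}
Given a family $W$, compute convex polyhedra covering $\R^d$, together with an affine formula for $\beta$ on each.
\end{problem}

Call an edge $e$ \emph{open} at $(x,y)\in\R^{d+1}$ if $w_e(x)\leq y$. Call the point \emph{feasible} if its open edges contain an assignment, that is, if $\beta(x)\leq y$. The hyperplanes $y=w_e(x)$ form an arrangement with $\cO(m^{d+1})$ faces \citep{edelsbrunner1986}. Its faces of dimension $d+1$ and $d$ are called \emph{cells} and \emph{facets}. The set of open edges is constant on each cell. A facet is \emph{critical} if the cell above it is feasible and the cell below it is not. The following bounds are standard; compare \citet[Theorem~2.2]{zanotti2025}.

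\begin{lemma}\label{lem:upper}
The closures of the projections of the critical facets cover $\R^d$, and on each of them $\beta$ is given by the hyperplane of the facet. Moreover, $\nu_A(W)$ and $\nu_E(W)$ are $\cO(m^{d+1})$.
\end{lemma}

\begin{proof}
If $(x,y)$ lies on a critical facet, points just above it are feasible and points just below it are not, so $\beta(x)=y$. Conversely, if no two distinct weight functions agree at $x$, then $(x,\beta(x))$ lies on a critical facet. Such $x$ are dense and $\beta$ is continuous. This proves the first claim and the bound on $\nu_E$.

For each feasible cell, choose one assignment among its open edges. For any $x$, the points just above $(x,\beta(x))$ lie in a feasible cell whose open edges are those with $w_e(x)\leq\beta(x)$. The assignment chosen for that cell is optimal at $x$.
\end{proof}

\subsection{Networks and Sharp Values}

A \emph{network} is a directed acyclic graph without parallel arcs, with an affine weight on each arc. It has a source, which no arc enters, and a sink, which no arc leaves. Open arcs are defined like open edges. An arc or edge of constant weight $-1$ is \emph{neutral}. Our constructions concern heights $y\geq0$, where neutral edges are always open. We use the classical reduction from paths to assignments \citep{lawler1976}.

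\begin{lemma}\label{lem:reduction}
For a network with $v$ vertices and $k$ arcs, there is a bipartite graph with $v-1$ agents, as many tasks, and at most $v+k$ edges, whose assignments correspond bijectively to the source--sink paths. Each assignment consists of one edge for each arc of its path, with the same weight, and otherwise of neutral edges. The same correspondence can be obtained with maximum degree three and $\cO(v+k)$ agents and edges.
\end{lemma}

\begin{proof}
Create an agent for each vertex except the sink, and a task for each vertex except the source. An arc $(i,j)$ gives an edge from agent $i$ to task $j$. Each vertex other than the source and sink gives a neutral edge from its agent to its task. The arcs used by an assignment leave the source once and enter the sink once. At every other vertex they enter and leave equally often, and at most once. By acyclicity they form one path. Conversely, each path is completed in exactly one way by the neutral edges of the vertices it avoids.

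For the last claim, first route the incoming and outgoing arcs of each vertex through two binary trees of neutral arcs. All in-degrees and out-degrees are then at most two, so the bipartite graph has maximum degree three.
\end{proof}

\begin{definition}[Sharp Value]
Let $d=1$. A parameter value $t^*$ is \emph{sharp} if every assignment optimal at $t^*$ contains two edges of weight $\beta(t^*)$ at $t^*$, one strictly increasing in $t$ and one strictly decreasing.
\end{definition}

\begin{lemma}\label{lem:sharp}
No assignment is optimal at two different sharp values, and every sharp value is a strict local minimiser of $\beta$.
\end{lemma}

\begin{proof}
An assignment optimal at a sharp value $t^*$ costs more than $\beta(t^*)$ at every $t\neq t^*$. It therefore determines $t^*$ as the unique minimiser of its cost. By continuity, the finitely many other assignments also cost more than $\beta(t^*)$ near $t^*$.
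\end{proof}

\section{Single-Parameter Sensitivity}\label{sec:single}

In this section $d=1$ and the parameter is written $t$. Fix integers $h\geq1$, $g\geq2$ and $r\geq1$, and put
\[
R_i:=h^{h-i}\quad(1\leq i\leq h),\qquad R_{h+1}:=0,\qquad N:=g^{R_1},
\]
\[
M:=\begin{cases}4N&\text{if }h=1,\\(4h)^{2R_1}N^{1+1/h}&\text{if }h\geq2.\end{cases}
\]

\begin{theorem}\label{thm:network}
There is a network with at most $2(2M)^h+r$ vertices and at most $(2M)^{h+1}+2rM^h$ arcs whose assignment problem has at least $rN^{2h}$ sharp values at which $\beta$ is non-negative.
\end{theorem}

We will keep $h$ fixed and let $g$ grow. Since $2h^2/(h+1)^2\geq2-4/h$,
\begin{equation}\label{eq:exponent}
N^{2h}=\Omega\big((M^{h+1})^{2-4/h}\big),
\end{equation}
with a constant depending on $h$. For large $h$ and $r=1$, the number of sharp values is thus almost quadratic in the size of the network.

The sharp values will be the $t$-coordinates of a set of test points in the $(t,y)$-plane. Each test point is a sum of $h+1$ terms of rapidly decreasing size. One arc can compare the $k$-th term with a guess, provided that the contribution of the earlier terms is known. We will arrange that this contribution takes roughly $N^{k-1}$ values, although the earlier terms have $N^{2(k-1)}$ choices. A subnetwork then supplies the value. It may also supply overestimates, but these only make the comparison harder to pass.

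\subsection{Constructing the Test Points}

Let $\theta:=8N$ and $\kappa_0:=0$. For $1\leq i\leq h+1$ define
\[
\delta_i:=\theta^{-R_i},\qquad \kappa_i:=\kappa_{i-1}+2\delta_i,\qquad \tau_i^{\pm}:=\kappa_{i-1}\pm\delta_i .
\]
The arc weights will have slopes $1/\tau_i^{\pm}$. Since $\delta_{i+1}\geq16\delta_i$, we have $\kappa_{i-1}<\delta_i$ and $\tau_{i+1}^-=\tau_i^-+3\delta_i-\delta_{i+1}<\tau_i^-$. Hence
\begin{equation}\label{eq:nested}
\tau_{h+1}^-<\dots<\tau_1^-<0<\tau_1^+<\dots<\tau_{h+1}^+.
\end{equation}
For $i\leq h$, the number $N^{1/R_i}$ is an integer. Let
\[
\cA_i:=\Big\{\sum_{j=0}^{R_i-1}c_j\theta^j \;\Big|\; c_j\in\{0,\dots,N^{1/R_i}-1\}\Big\}.
\]
This set has $N$ elements, each less than $\theta^{R_i}/8$. Define
\[
\cQ_i:=\cA_i\times\cA_i\quad(i\leq h),\qquad \cQ_{h+1}:=\{0,\dots,r-1\}\times\{0\},
\]
and order each $\cQ_i$ lexicographically by $\preceq$. The set $\cQ:=\cQ_1\times\dots\times\cQ_{h+1}$ has $rN^{2h}$ elements.

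Choose the scales and tolerances
\[
s_i:=(4r\theta^{2R_1})^{h+1-i},\qquad \rho_i:=r\theta^{R_1}\sum_{j>i}s_j .
\]
Summing the geometric series gives
\begin{equation}\label{eq:tolerance}
2\rho_i<s_i\theta^{-R_1}\leq s_i\delta_i,\qquad \rho_{h+1}=0.
\end{equation}
The \emph{test point} of $q=(q_1,\dots,q_{h+1})\in\cQ$ is
\[
p(q)=(t(q),y(q)):=\sum_{i=1}^{h+1}p_i(q_i),\qquad p_i(a,b):=s_i\,(a+\kappa_ib,\;b).
\]
Note that $y(q)$ is a non-negative integer. For the linear form $\varphi_\tau(t,y):=t-\tau y$ we have
\begin{equation}\label{eq:projection}
\varphi_\tau(p_i(a,b))=s_i\big(a+(\kappa_i-\tau)b\big).
\end{equation}
The next two lemmas show that a level is separated by its own slopes, but takes few values under the slopes of later levels.

\begin{lemma}\label{lem:order}
Let $1\leq k\leq h+1$ and $\tau\in[\tau_k^-,\tau_k^+]$.
\begin{enumerate}
\item[(a)] If $u\prec u'$ in $\cQ_k$, then $\varphi_\tau(p_k(u'))-\varphi_\tau(p_k(u))\geq s_k\delta_k$.
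\item[(b)] For every $q\in\cQ$, we have $0\leq\sum_{j>k}\varphi_\tau(p_j(q_j))\leq\rho_k$.
\end{enumerate}
In particular, $t(q)$ is strictly increasing in the lexicographic order of $\cQ$.
\end{lemma}

\begin{proof}
For $j\geq k$, \eqref{eq:nested} gives $\tau\in[\tau_j^-,\tau_j^+]$, so $\delta_j\leq\kappa_j-\tau\leq3\delta_j$. Thus $0\leq(\kappa_j-\tau)b<3/8$ for every $(a,b)\in\cQ_j$.

Consider (a) for $k\leq h$. If $u$ and $u'$ have the same first coordinate, the difference is at least $s_k\delta_k$ by \eqref{eq:projection}. Otherwise it exceeds $5s_k/8>s_k\delta_k$. For $k=h+1$ the second coordinates vanish and $\delta_k=1$, so (a) holds again.

For (b), the term for $q_j=(a,b)$ lies between $0$ and $s_j(a+1)\leq s_jr\theta^{R_1}$. The last claim follows from (a), (b) and \eqref{eq:tolerance}, applied with $\tau=0$ at the first level where two elements of $\cQ$ differ.
\end{proof}

For a sign $\sigma\in\{+,-\}$, identified with $\pm1$, define
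\[
\psi_k^\sigma(t,y):=-\sigma\,\varphi_{\tau_k^\sigma}(t,y)=|\tau_k^\sigma|\,y-\sigma t .
\]

\begin{lemma}\label{lem:few}
Let $1\leq k<l\leq h+1$ and $\sigma\in\{+,-\}$. The function $(a,b)\mapsto\psi_l^\sigma(p_k(a,b))$ takes at most $M$ values on $\cQ_k$. It is linear, and its coefficient of $b$ is non-zero.
\end{lemma}

\begin{proof}
By \eqref{eq:projection}, the function is a non-zero multiple of $a-\lambda b$, where
\[
\lambda=\tau_l^\sigma-\kappa_k=2\delta_{k+1}+\dots+2\delta_{l-1}+\sigma\delta_l .
\]
We have $\lambda\neq0$ because $\tau_l^-<0<\kappa_k<\tau_l^+$. Also, $\lambda$ is an integer combination of the powers $\theta^j$ with $-R_{k+1}\leq j\leq0$, and the absolute values of its coefficients sum to at most $2h-1$.

Expand $a$ and $b$ in base $\theta$ and multiply out without carrying. This writes $a-\lambda b$ as an integer combination of the powers $\theta^j$ with $-R_{k+1}\leq j<R_k$. Each coefficient has absolute value at most $2h(N^{1/R_k}-1)$. The number of values is therefore at most
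\[
\big(4hN^{1/R_k}\big)^{R_k+R_{k+1}}\leq M,
\]
since $R_{k+1}/R_k$ equals $1/h$ for $k<h$ and equals $0$ for $k=h$.
\end{proof}

\subsection{Constructing the Estimators}

An \emph{arc of type $(k,\sigma)$ with threshold $c$} has weight $(c+\sigma t)/|\tau_k^\sigma|$. It is open at a point $p$ exactly when $c\leq\psi_k^\sigma(p)$. Define the \emph{offset}
\[
z_k^\sigma(q):=\sum_{i<k}\psi_k^\sigma(p_i(q_i)).
\]
For $z\in\R$ and $u\in\cQ_k$, let $T_k^\sigma(z,u)$ denote an arc of type $(k,\sigma)$ with threshold
\[
z+\psi_k^\sigma(p_k(u))-\rho_k .
\]
Increasing $z$ can only close this arc. With the correct offset, it compares $u$ with $q_k$.

\begin{lemma}\label{lem:test}
At $p(q)$, the arc $T_k^+(z_k^+(q),u)$ is open if and only if $u\succeq q_k$. The arc $T_k^-(z_k^-(q),u)$ is open if and only if $u\preceq q_k$.
\end{lemma}

\begin{proof}
After cancelling the offset, the arc of sign $\sigma$ is open exactly when
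\[
\psi_k^\sigma(p_k(u))-\psi_k^\sigma(p_k(q_k))\;\leq\;\rho_k+\sum_{j>k}\psi_k^\sigma(p_j(q_j)).
\]
The right side lies in $[0,s_k\delta_k)$, by Lemma~\ref{lem:order}(b) and \eqref{eq:tolerance}. The left side is zero or has absolute value at least $s_k\delta_k$, by Lemma~\ref{lem:order}(a). So the arc is open exactly when the left side is non-positive. By the same lemma, $\psi_k^+\circ p_k$ is strictly decreasing on $\cQ_k$ and $\psi_k^-\circ p_k$ is strictly increasing.
\end{proof}

The offsets are supplied by the following objects.

\begin{definition}[Estimator]
An \emph{estimator} for a function $F:\cQ\to\R$ is defined like a network, but has several sinks, called \emph{outputs}. Each output has a real label, and labels may repeat. For every $q\in\cQ$, some output is reachable from the source along arcs open at $p(q)$, and the smallest label of such an output is $F(q)$.
\end{definition}

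\begin{lemma}\label{lem:estimator}
Let $0\leq k<l\leq h+1$ and $\sigma\in\{+,-\}$. The function
\[
F_{k,l}^\sigma(q):=\sum_{i\leq k}\psi_l^\sigma(p_i(q_i))
\]
has an estimator with at most $M^k$ outputs, $(2M)^k$ vertices and $(2^k-1)M^{k+1}$ arcs.
\end{lemma}

\begin{proof}
We use induction on $k$, for all $l$ and $\sigma$ at once. For $k=0$, take a single vertex which is both the source and an output labelled $0$. Now let $k\geq1$.

\emph{Comparisons.} By induction, both offsets $z_k^{\pm}=F_{k-1,k}^{\pm}$ have estimators. Suppose we are given a vertex $v$ and distinct target vertices, each with a guess $u\in\cQ_k$. To attach a \emph{$\pm$-comparison} at $v$, add a new copy of the estimator for $z_k^\pm$ with source $v$. Join each of its outputs, labelled $z$, to each target by the arc $T_k^\pm(z,u)$.

At $p(q)$, the smallest reachable label is $z_k^\pm(q)$, and larger labels give larger thresholds. By Lemma~\ref{lem:test}, a $+$-comparison therefore leads from $v$ to exactly those targets with $u\succeq q_k$. A $-$-comparison leads to exactly those with $u\preceq q_k$.

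\emph{The $k$-th term.} Let $f:=\psi_l^\sigma\circ p_k$, and write $q_k=(a^*,b^*)$. Create a source, a vertex $v_a$ for each $a\in\cA_k$, and a vertex $o_c$ for each value $c$ of $f$ on $\cQ_k$. By Lemma~\ref{lem:few}, there are at most $M$ vertices $o_c$, and one of two cases holds.
\begin{itemize}
\item The function $f$ is strictly increasing in $b$. At the source, attach a $-$-comparison with targets $v_a$ and guesses $(a,0)$. At each $v_a$, attach a $+$-comparison with targets $o_{f(a,b)}$ and guesses $(a,b)$, for $b\in\cA_k$. A pair $(a,b)$ passes both comparisons exactly when $a\leq a^*$ and $(a,b)\succeq(a^*,b^*)$. This means $a=a^*$ and $b\geq b^*$.
\item The function $f$ is strictly decreasing in $b$. At the source, attach a $+$-comparison with targets $v_a$ and guesses $(a,\max\cA_k)$. At each $v_a$, attach a $-$-comparison with targets $o_{f(a,b)}$ and guesses $(a,b)$. A pair passes both exactly when $a\geq a^*$ and $(a,b)\preceq(a^*,b^*)$. This means $a=a^*$ and $b\leq b^*$.
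\end{itemize}
In both cases, the smallest $c$ for which $o_c$ is reachable at $p(q)$ is $f(q_k)$.

\emph{The remaining terms.} At each $o_c$, attach a new copy of the estimator for $F_{k-1,l}^\sigma$, and add $c$ to its labels. The outputs of these copies are the outputs of the new estimator. There are at most $M^k$ of them, and the smallest reachable label is $f(q_k)+F_{k-1,l}^\sigma(q)=F_{k,l}^\sigma(q)$.

\emph{Size.} We used at most $(N+1)+M\leq2M$ estimators from the previous step, and every vertex belongs to one of them. This gives at most $(2M)^k$ vertices. Each of the $N+1$ comparisons adds at most $NM^{k-1}$ further arcs. The number of arcs is thus at most
\[
2M(2^{k-1}-1)M^k+M^{k+1}=(2^k-1)M^{k+1}.\qedhere
\]
\end{proof}

\begin{example}
Let $h=1$ and $g=r=2$. Then $\tau_1^\pm=\pm1/16$, $\tau_2^+=9/8$, $\tau_2^-=-7/8$ and $\rho_1=32$. The eight test points are
\[
(2048a+256b+j,\;2048b),\qquad a,b,j\in\{0,1\},
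\]
and $z_2^+=2048(b-a)$. The estimator for this offset has the following arcs.
\begin{center}
\begin{tabular}{l l}
Arc & Weight\\\hline
source $\to v_a$ & $16(2048a-32-t)$\\
$v_a\to o_{2048(b-a)}$ & $16(t-2048a-128b-32)$
\end{tabular}
\end{center}
At the test point $(257,2048)$, the arcs into $v_0$ and $v_1$ have weights $-4624$ and $28144$, so only $v_0$ is reached. The arcs leaving $v_0$ have weights $3600$ for $b=0$ and $1552$ for $b=1$. Only $o_{2048}$ is reached, as required. The pairs $(a,b)=(0,0)$ and $(1,1)$ share the output $o_0$, and so they share every arc attached to it later.
\end{example}

\subsection{Constructing the Network}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Take the estimators for $z_{h+1}^+$ and $z_{h+1}^-$ from Lemma~\ref{lem:estimator}, and reverse every arc of the second. The source of the first is the source of the network, and the former source of the second is its sink. Add middle vertices $0,\dots,r-1$. Join each output of the first estimator, labelled $z^+$, to each middle vertex $j$ by the arc $T_{h+1}^+(z^+,(j,0))$. Join $j$ to each output of the second, labelled $z^-$, by $T_{h+1}^-(z^-,(j,0))$. The size bounds follow from Lemma~\ref{lem:estimator}.

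Fix $q\in\cQ$ with $q_{h+1}=(j^*,0)$. By Lemma~\ref{lem:test}, there is a source--sink path open at $p(q)$ which uses the correct offsets and the middle vertex $j^*$.

Now take any source--sink path open at $p(q)$, with labels $z^+,z^-$ and middle vertex $j$. The estimators ensure $z^\sigma\geq z_{h+1}^\sigma(q)$ for both signs. Lemma~\ref{lem:test} then gives $j\geq j^*$ and $j\leq j^*$, so $j=j^*$. Since $\rho_{h+1}=0$, the two arcs at the middle vertex have thresholds
\[
z^\sigma+\psi_{h+1}^\sigma(p_{h+1}(q_{h+1}))\;\geq\;\psi_{h+1}^\sigma(p(q)).
\]
Both arcs are open, so equality holds. Both therefore have weight exactly $y(q)$ at $t(q)$, and their slopes have opposite signs.

Every open path thus has cost $y(q)$ at $t(q)$, and every other path costs more. As $y(q)\geq0$, Lemma~\ref{lem:reduction} gives $\beta(t(q))=y(q)$ and shows that $t(q)$ is sharp. These $rN^{2h}$ values are distinct by Lemma~\ref{lem:order}.
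\end{proof}

The construction can also force each change of assignment to involve a constant fraction of the agents.

\begin{corollary}\label{cor:recourse}
Fix $\varepsilon>0$. For all large $n$, there is a one-parameter family on a graph of maximum degree three with at most $n$ agents which has the following property. However an optimal assignment is chosen for each $t$, the agents change tasks $\Omega(n^{3-\varepsilon})$ times in total as $t$ increases. On any such graph, $\cO(n^3)$ changes suffice.
\end{corollary}

\begin{proof}
Take $h\geq4/\varepsilon$ and $r=2$. Replace each middle vertex by a directed path of $M^{h+1}$ neutral arcs, and apply the degree-three version of Lemma~\ref{lem:reduction}. The graph has $\cO(M^{h+1})$ agents. Since $M$ is a constant times a fixed power of $g$, we can choose $g$ so that there are at most $n$ agents and $M^{h+1}=\Omega(n)$.

By Lemma~\ref{lem:order}, $j^*$ alternates between $0$ and $1$ as $t$ runs through the values $t(q)$. Optimal assignments at consecutive values use different middle paths, so at least $M^{h+1}$ agents change tasks in between. The total is at least $(2N^{2h}-1)M^{h+1}=\Omega(n^{3-4/h})$, by \eqref{eq:exponent}.

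For the upper bound, one assignment stays optimal between consecutive crossings of the weights. There are $\cO(n^2)$ crossings, and at most $n$ agents change tasks at each.
\end{proof}

\section{Multi-Parameter Sensitivity}\label{sec:multi}

We now answer Problem~\ref{prob:size}. Part (a) below shows that the exponent in Lemma~\ref{lem:upper} is the best possible for every $d$.

\begin{theorem}\label{thm:main}
Fix $d\geq1$ and $\varepsilon>0$. For all sufficiently large $m$ and $n$, there are $d$-parameter families for which both $\nu_A(W)$ and $\nu_E(W)$ are
\begin{enumerate}
\item[(a)] $\Omega(m^{d+1-\varepsilon})$, on a graph of maximum degree three with at most $m$ edges;
\item[(b)] $\Omega(m^dn^{1-\varepsilon})$, on a graph with at most $n$ agents and at most $m$ edges, provided $n\leq m\leq n^2$;
\item[(c)] $\Omega(n^{2d+1})$, on a graph with at most $n$ agents.
\end{enumerate}
In each case the entries of $W_0,P_1,\dots,P_d$ can be integers of polynomially bounded magnitude.
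\end{theorem}

\begin{proof}
The parameter $x_1$ acts on the network of Theorem~\ref{thm:network}. Each further parameter acts on a separate network, called a selector.

\emph{Selectors.} Let $L:=2\max_q y(q)+1$, and let $n_1,n_2$ be positive integers. Between its source and sink, a selector has three layers of vertices. They are indexed by $a\in\{0,\dots,n_1-1\}$, by $b\in\{0,\dots,n_2-1\}$ and by $a'\in\{0,\dots,n_1-1\}$. With parameter $t$, its arcs have weights
\begin{align*}
\text{source}\to a&:\ L(an_2-t), & a\to b&:\ L(t-an_2-b),\\
b\to a'&:\ L(a'n_2+b-t), & a'\to\text{sink}&:\ L(t-a'n_2-n_2+1).
\end{align*}
The path through $a,b,a'$ has no positive weight exactly when
\[
an_2\leq t\leq an_2+b\quad\text{and}\quad a'n_2+b\leq t\leq a'n_2+n_2-1 .
\]
These conditions force $a=a'=\lfloor t/n_2\rfloor$, and then $t=an_2+b$. Hence each $j\in\{0,\dots,n_1n_2-1\}$ has its own path of cost $0$ at $t=j$, where all other paths cost at least $L$. When $t$ is halfway between two consecutive integers, every path costs at least $L/2$.

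\emph{Counting.} Apply Lemma~\ref{lem:reduction} to the network and to $d-1$ selectors, and take the disjoint union of the resulting graphs. Its optimal value is the maximum of the optimal values of these $d$ parts. Consider the
\begin{equation}\label{eq:count}
rN^{2h}(n_1n_2)^{d-1}
\end{equation}
points $x=(t(q),j_2,\dots,j_d)$ with $q\in\cQ$ and $j_l\in\{0,\dots,n_1n_2-1\}$. At such a point, $\beta(x)=y(q)<L/2$.

An assignment optimal at $x$ is optimal on the first part, so it determines $q$ by Lemma~\ref{lem:sharp}. It uses the path of $j_l$ in the selector for $x_l$, so it also determines $j_2,\dots,j_d$. Thus $\nu_A(W)$ is at least \eqref{eq:count}.

Next, $\beta$ is not affine on the segment between any two of these points. If they differ in some $j_l$, the segment contains a point at which $x_l$ is halfway between consecutive integers. There $\beta\geq L/2$, which exceeds its values at both ends. If they differ only in $q$, then both ends are strict local minimisers of $\beta$ on the segment, by Lemma~\ref{lem:sharp} and $y(q)\geq0$. Thus $\nu_E(W)$ is also at least \eqref{eq:count}.

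\emph{Sizes.} For (b), fix $h\geq4/\varepsilon$ and a small constant $\eta>0$. Take the largest $g$ with $M^{h+1}\leq\eta n$, so that $M^{h+1}=\Omega(n)$. Put $n_1=\lceil\eta n\rceil$ and $n_2=r=\lceil\eta m/n\rceil$. For large $n$, the networks have $\cO(\eta n)$ vertices and $\cO(\eta m)$ arcs, with constants depending only on $h$ and $d$. If $\eta$ is small enough, the graph has at most $n$ agents and $m$ edges. By \eqref{eq:exponent}, the number \eqref{eq:count} is
\[
\Omega\big((m/n)\,n^{2-4/h}\,m^{d-1}\big)=\Omega(m^dn^{1-\varepsilon}).
\]
For (a), make the same choices with $n=m$, and use the degree-three version of Lemma~\ref{lem:reduction}. For (c), take $h=1$ and $N=r=n_1=n_2=\lfloor\eta n\rfloor$. There are $\cO(\eta n)$ vertices, and \eqref{eq:count} equals $N^{2d+1}$.

\emph{Integer data.} All thresholds and all $\tau_k^\sigma$ are integer multiples of $\theta^{-R_1}$, and their magnitudes are polynomial in $n$. Multiply every weight by the product of the $2h+2$ positive integers $\theta^{R_1}|\tau_k^\sigma|$. This clears the denominators and changes neither $\nu_A$ nor $\nu_E$.
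\end{proof}

\begin{remark}
Part (c) also holds for complete $n\times n$ matrices with finite entries. Pad the graph with disjoint neutral edges and, before rescaling, give all absent edges weight $L$. The counting argument is unaffected. Moreover, the bounds on $\nu_A$ do not depend on ties. A sufficiently small change of $W_0,P_1,\dots,P_d$ creates no new optimal assignment at any of the finitely many points counted in \eqref{eq:count}.
\end{remark}

\section{Computational Complexity}\label{sec:complexity}

By Theorem~\ref{thm:main}(a), the output of Problem~\ref{prob:compute} can have size $\Omega(m^{d+1-\varepsilon})$. We now show that little more time is needed when $d\geq2$. Arithmetic operations and comparisons have unit cost. Let $\omega\in(2,3]$ be such that $k\times k$ matrices over prime fields can be multiplied in $\cO(k^\omega)$ operations. A basis of the kernel can then be found within the same bound \citep{ibarra1982}.

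\begin{theorem}\label{thm:algorithm}
Fix $d\geq1$ and $\varepsilon>0$. A randomised algorithm solves Problem~\ref{prob:compute} with probability at least $1-1/m$ in time $\cO(m^{\max\{d+1,\omega\}+\varepsilon})$. For $d\geq2$ this is $\cO(m^{d+1+\varepsilon})$, even with ordinary Gaussian elimination.
\end{theorem}

We use two geometric results in $\R^{d+1}$.
\begin{itemize}
\item The arrangement of $m$ hyperplanes, with its incidences and a point inside each cell, can be constructed in $\cO(m^{d+1})$ time \citep{edelsbrunner1986}.
\item There is a constant $C\geq1$, depending only on $d$, such that the following holds for every fixed $\gamma\geq2$. Given $k$ hyperplanes, with repetitions allowed, one can find in $\cO(k)$ time a cover of the space by at most $C\gamma^{d+1}$ closed, full-dimensional, possibly unbounded simplices, the interior of each meeting at most $k/\gamma$ of the hyperplanes \citep{matousek1991,chazelle1993}. Such a cover is a \emph{$(1/\gamma)$-cutting}.
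\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Construct the arrangement, and let $X_0$ contain one point inside each cell. By Lemma~\ref{lem:upper}, it suffices to decide which points of $X_0$ are feasible. The critical facets can then be read from the incidences.

\emph{Feasibility as a linear system.} Take a prime field $\mathbb F$ of size between $m^2|X_0|$ and $2m^2|X_0|$. Choose independent uniform elements $\xi_e\in\mathbb F$ for $e\in\cE$. Introduce an unknown $u_j$ for each task and an unknown $v_e$ for each edge. Let $K_0$ be the space of vectors $(u,v)$ for which the $v_e$ sum to zero at every agent. At a point of $X_0$, impose for each edge $e=(i,j)$ the equation
\begin{equation}\label{eq:edge}
v_e-\xi_eu_j=0\quad\text{if $e$ is open},\qquad v_e=0\quad\text{otherwise}.
\end{equation}
The solutions in $K_0$ correspond bijectively to the kernel of the $|\cV_1|\times|\cV_2|$ matrix with entry $\xi_e$ for each open edge and zeros elsewhere.

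If the point is infeasible, every maximal minor of this matrix vanishes, so there is a non-zero solution. If the point is feasible, some maximal minor is a non-zero polynomial of degree at most $m$ in the $\xi_e$. It vanishes with probability at most $m/|\mathbb F|$ \citep{schwartz1980}. By the union bound, with probability at least $1-1/m$ the feasible points of $X_0$ are exactly those whose system has only the zero solution.

\emph{Solving all systems together.} Run Algorithm~\ref{alg:classify} on $(X_0,\cE,K_0)$. Each call $(X,\cC,K)$ satisfies the following invariant. Every edge outside $\cC$ has the same equation \eqref{eq:edge} at all points of $X$, and $K$ is the subspace of $K_0$ defined by these equations.

\begin{algorithm}[ht]
\caption{$\textrm{classify}(X,\cC,K)$\label{alg:classify}}
\uIf{$\dim K>|\cC|$}{label every point of $X$ infeasible\;}
\uElseIf{$\cC=\varnothing$}{label every point of $X$ feasible\;}
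\Else{
 compute a $(1/\gamma)$-cutting for the hyperplanes of $\cC$\;
 give each point of $X$ to one simplex containing it\;
 \For{each simplex $\Delta$ whose set of points $X_\Delta$ is non-empty}{
  $\cC_\Delta\leftarrow$ the edges of $\cC$ whose hyperplanes meet the interior of $\Delta$\;
  $K_\Delta\leftarrow$ the subspace of $K$ satisfying \eqref{eq:edge} on $X_\Delta$ for all $e\in\cC\setminus\cC_\Delta$\;
  $\textrm{classify}(X_\Delta,\cC_\Delta,K_\Delta)$\;
 }
}
\end{algorithm}

No point of $X_0$ lies on a hyperplane. A hyperplane which misses the interior of $\Delta$ therefore has all of $X_\Delta$ strictly on one side, so the invariant is preserved. If $\dim K>|\cC|$, the remaining $|\cC|$ equations must leave a non-zero solution. Otherwise, if $\cC$ is empty, then $K=\{0\}$. Both stopping rules thus classify the linear systems correctly.

\emph{Running time.} We store only $\dim K$ and, for each $e\in\cC$, the two linear forms in \eqref{eq:edge}, restricted to $K$ and expressed in some basis of $K$. The initial data take $\cO(m^\omega)$ operations to compute. A call which does not stop has $\dim K\leq|\cC|$, so its data form a matrix with $2|\cC|$ rows and at most $|\cC|$ columns. To obtain the data of a child, compute a basis for the kernel of the newly imposed rows, and multiply the rows belonging to $\cC_\Delta$ by this basis. This takes $\cO(|\cC|^\omega)$ operations.

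At depth $j$ there are at most $(C\gamma^{d+1})^j$ calls, each with $|\cC|\leq m/\gamma^j$. Calls at depth greater than $\log_\gamma m$ stop at once. Apart from handling the points, the total time is
\[
\cO\Big(\sum_{0\leq j\leq\log_\gamma m}(C\gamma^{d+1})^j\,(m/\gamma^j)^\omega\Big)
=\cO\big(m^{\max\{d+1,\omega\}+\log_\gamma C}\log m\big).
\]
Each point takes constant time at each depth, which adds $\cO(m^{d+1}\log m)$. Choosing the constant $\gamma$ with $\log_\gamma C<\varepsilon$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every fixed number of parameters $d$, the worst-case parametric complexity of the BAP on $m$ edges is $m^{d+1-o(1)}$. This holds both for the number of assignments and for the number of pieces of the optimal value. For $d\geq2$, the value function can be computed in essentially that time. Along one line, no choice of sensitivity intervals can guarantee $\cO(m^{2-\varepsilon})$ recomputations.

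Two gaps remain. For dense $n\times n$ matrices and one parameter, our bounds are $\Omega(n^3)$ and $\cO(n^4)$, and we have not determined the exponent. Also, for one parameter our algorithm takes $\cO(m^{\omega+\varepsilon})$ time, which matches the lower bound only if matrices can be multiplied in almost quadratic time.

\end{document}
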